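# The Approximation Threshold for Inventory-Agnostic Policies in Dynamic Assortment Optimization with Large Inventories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fadin and Topaloglu (2026) show that the best sampling-based inventory-agnostic policy for dynamic assortment optimization can be taken to be a deterministic sequence of assortments, and that local exchanges recover nearly half of its revenue. If every product has at least $c$ units of inventory, then de-randomizing a linear programming solution recovers a fraction $1-1/\sqrt{2\pi c}$. We determine how far these guarantees can be improved as $c$ gets large. The best fraction attainable in polynomial time is
$$1-\frac{1/4+o(1)}{\sqrt{2\pi c}},$$
unless P = NP. Our algorithm works under any substitutable choice model whose static assortment problem is tractable. Our matching lower bound holds under the multinomial logit model. More generally, suppose that no product can be demanded with probability above a fixed $p$ at any time period. The optimal constant is then $(1-s)^2/(4(1+s))$ in place of $1/4$, where $s=\sqrt{1-p}$. The algorithm plans the variances of the demands along with their means. The lower bound shows that it is NP-hard to exploit the concavity of the standard deviation in the variance.

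## 1. Introduction

A retailer with limited inventories must decide which products to show to each arriving customer. An inventory-agnostic policy makes this decision from the customer type and the time period alone, and a customer who picks a sold-out product is lost. Such policies can be planned in advance and evaluated exactly. Fadin and Topaloglu (2026) show that they gain nothing from sampling their assortments, so the best of them is a deterministic sequence of assortments. We write $\mathsf{opt}^{\mathsf{det}}$ for its total expected revenue. The same authors show that every locally-optimal policy earns at least $\frac12\mathsf{opt}^{\mathsf{det}}$. Applied to the standard linear programming policy, their de-randomization algorithm earns at least $(1-1/\sqrt{2\pi c_{\min}})\,\mathsf{opt}^{\mathsf{det}}$, where $c_{\min}$ is the smallest inventory.

We ask how close an efficient algorithm can get to $\mathsf{opt}^{\mathsf{det}}$. The benchmark is itself an inventory-agnostic policy, so any unavoidable loss is purely computational. We find the leading term of this loss for large inventories. Three quarters of the loss $1/\sqrt{2\pi c_{\min}}$ can be removed in polynomial time, and removing any larger fraction is NP-hard.

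**Technical Contributions:** Call an instance *$p$-bounded* if no policy can induce a demand for a given product at a given time period with probability above $p$. Every instance is $1$-bounded. Define
$$s=\sqrt{1-p},\qquad \kappa(p)=\frac{(1-s)^2}{4\,(1+s)}. \tag{1}$$
We have $\kappa(1)=\frac14$, $\kappa(\frac12)\approx 0.0126$ and $\kappa(p)\sim p^2/32$ as $p\to0$.

*An Improved Performance Guarantee.* Fix $p$ and $\epsilon>0$, and assume that the choice model is substitutable with a tractable static assortment problem. For $p$-bounded instances with $c_{\min}$ large enough, we compute in polynomial time a deterministic policy that earns a fraction $1-(\kappa(p)+\epsilon)/\sqrt{2\pi c_{\min}}$ of $\mathsf{opt}^{\mathsf{det}}$ (Theorem 4.1). A different algorithm is needed for this guarantee. We give an instance on which de-randomizing the linear programming policy, followed by any number of local exchanges, loses a fraction $(1-o(1))/\sqrt{2\pi c_{\min}}$.

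*A Matching Lower Bound.* For every sufficiently large fixed value of $c_{\min}$, it is NP-hard to earn a fraction $1-(\kappa(p)-\epsilon)/\sqrt{2\pi c_{\min}}$ of $\mathsf{opt}^{\mathsf{det}}$ on $p$-bounded instances (Theorem 5.1). The customers in our construction follow the multinomial logit model, and the assortments are unconstrained. To our knowledge, no hardness of approximation was previously known for $\mathsf{opt}^{\mathsf{det}}$.

*The Origin of the Constant.* Consider a product whose mean demand equals its inventory $c$. If the demand has standard deviation $\sigma$, then about $\sigma/\sqrt{2\pi}$ units go unsold. The ratio $\sigma^2/c$ lies in $[1-p,1]$ and depends on the assortments. Variances add over time periods, so a linear program can control them, but it must replace the square root by its chord over $[1-p,1]$. The largest gap between the square root and this chord is $\kappa(p)$. Our algorithm makes every other error negligible, and our lower bound shows that this one cannot be avoided.

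*Scope.* Our results are asymptotic in $c_{\min}$, and the degree of the polynomial running time depends on $\epsilon$. The lower bound concerns inventory-agnostic revenue. It does not apply to policies that react to the remaining inventories.

**Related Literature:** We use the model and benchmark of Fadin and Topaloglu (2026). Ma et al. (2021) study deterministic sequences of assortments under the name of static calendars and compare them with a linear programming upper bound. In our model, the guarantee $1-c^ce^{-c}/c!\ge 1-1/\sqrt{2\pi c}$ against that bound, with $c=c_{\min}$, follows from the standard comparison of Bernoulli sums with Poisson random variables. For maximum multi-coverage, the same ratio is the exact approximation threshold; see Barman et al. (2020, 2021). Our threshold is better because a customer buys at most one unit, whereas a set can cover arbitrarily many elements. Papadimitriou et al. (2021) and Teng and Yang (2026) prove hardness of approximation for optimal adaptive policies in online matching, which is a different benchmark.

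Several of our tools come from earlier work. Shabtai et al. (2015) observe that concentrating variance on a few resources reduces the expected overflow of normal demands. De (2018) uses limit theorems for Bernoulli sums in stochastic knapsack problems. Our rounding step is the method of Beck and Fiala (1981) and Karp et al. (1987). The first step of our reduction writes Label Cover as a linear system whose solutions must be spread out in the negative case. It follows ideas used for norm maximization by Brieden (2002) and Guruswami et al. (2016).

**Organization:** Section 2 gives the model. Section 3 shows the limits of the existing algorithms. Section 4 gives our algorithm. Section 5 gives the matching lower bound.

## 2. Model

The products are $\mathcal N=\{1,\dots,n\}$. Product $i$ has revenue $r_i\ge0$ and a positive integer inventory $c_i$. There are $m$ customer types and $T$ time periods. Independently across periods, the customer at period $t$ has type $j$ with probability $\lambda_{jt}$. A dummy type that never buys represents the absence of an arrival.

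A customer of type $j$ who sees the assortment $S$ chooses product $i$ with probability $\phi_{ij}(S)$, where $\phi_{ij}(S)=0$ for $i\notin S$ and $\sum_i\phi_{ij}(S)\le1$. We make two assumptions.

- The choice model is *substitutable*, so removing a product from an assortment does not lower the choice probability of any other product.
- The static problem $\max_S\sum_i\rho_i\,\phi_{ij}(S)$ can be solved in polynomial time for every $j$ and every nonnegative vector $\rho$. The choice probabilities are rational and computable in polynomial time.

Both assumptions hold under the multinomial logit model, where $\phi_{ij}(S)=W_{ij}/(1+\sum_{k\in S}W_{kj})$ for $i\in S$, with preference weights $W_{ij}\ge0$; see Talluri and van Ryzin (2004). The assumptions also let us solve the static problem for $\rho$ of arbitrary sign. We solve it with the negative entries replaced by zero, then drop the products with $\rho_i\le0$.

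A *menu* $A=(S_1,\dots,S_m)$ lists one assortment for each type. Using menu $A$ at period $t$ creates a demand for product $i$ with probability
$$q_{it}(A)=\sum_{j=1}^m\lambda_{jt}\,\phi_{ij}(S_j),$$
and we have $\sum_i q_{it}(A)\le 1$. The instance is *$p$-bounded* if $q_{it}(A)\le p$ for all $i$, $t$ and $A$. Throughout, $p\in(0,1]$ is a fixed rational number, and $s$ and $\kappa=\kappa(p)$ are as in (1).

A *policy* is a sequence of menus $\mu=(A_1,\dots,A_T)$. The total demand $X_i$ for product $i$ is a sum of independent Bernoulli random variables with parameters $q_{it}(A_t)$. We write $d_i$ and $\sigma_i^2$ for its mean and variance. We have
$$\mathsf{rev}(\mu)=\sum_{i\in\mathcal N}r_i\,\mathbb E\min\{c_i,X_i\},\qquad \mathsf{opt}^{\mathsf{det}}=\max_\mu\ \mathsf{rev}(\mu).$$
By Section 3 of Fadin and Topaloglu (2026), $\mathsf{rev}(\mu)$ is computable in polynomial time, and no sampling-based inventory-agnostic policy earns more than $\mathsf{opt}^{\mathsf{det}}$.

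Let $Z$ be a standard normal random variable and set $\gamma=1/\sqrt{2\pi}$, so that $\mathbb E|Z|=2\gamma$. The next lemma lets us treat demands as normal.

**Lemma 2.1 (Normal Approximation).** *Let $X$ be a sum of independent Bernoulli random variables, with mean $d$ and variance $\sigma^2$. For every $1$-Lipschitz function $g$, we have $|\mathbb E\,g(X)-\mathbb E\,g(d+\sigma Z)|\le1$.*

*Proof.* The case $\sigma=0$ is trivial. For independent centered random variables $\xi_t$ with total variance $\sigma^2>0$, Goldstein (2010) shows that the Wasserstein distance between $\sum_t\xi_t/\sigma$ and $Z$ is at most $\sum_t\mathbb E|\xi_t|^3/\sigma^3$. In our case $|\xi_t|\le1$, so this bound is at most $1/\sigma$. Rescaling by $\sigma$ gives the result. ∎

## 3. Limits of De-Randomization and Local Exchanges

The choice-based deterministic linear program chooses distributions over assortments to maximize the expected revenue, subject to the expected demand for each product not exceeding its inventory. It ignores variances. The next proposition shows that local exchanges need not correct this omission.

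**Proposition 3.1 (Tightness of the Existing Guarantee).** *For every $c\ge2$, there is a multinomial logit instance with $c_{\min}=c$ in which the unique optimal solution of the linear program is a deterministic policy $\mu$, changing any one assortment of $\mu$ strictly lowers its revenue, and*
$$\frac{\mathsf{rev}(\mu)}{\mathsf{opt}^{\mathsf{det}}}\le 1-\frac{1}{\sqrt{2\pi(c-1)}}+\frac{2}{c-1}.$$

*Proof.* Take one customer type, $T=c^2+1$ periods and $c$ products. Each product has revenue $1$, inventory $c$ and preference weight $c$. Let $\mu$ offer all products at every period. The full assortment is the unique maximizer of the total purchase probability, and it gives each product a mean demand of exactly $c$. Thus $\mu$ is the unique optimal solution of the linear program.

If we change the assortment at one period to $S$, then the revenue is a constant plus $H$ times the total purchase probability under $S$. Here $H>0$ is the probability that the other periods create fewer than $c$ demands for a given product. Therefore every change strictly lowers the revenue.

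Under $\mu$ we have $\sigma_i^2=c(1-c/T)\ge c-1$. Lemma 2.1 then gives $\mathsf{rev}(\mu)\le c\,(c-\gamma\sqrt{c-1}+1)$. Offering each product alone for $c$ periods earns $c^3/(c+1)\ge c(c-1)$. Dividing the two bounds gives the result. ∎

## 4. A Policy that Plans Means and Variances

The main result of this section is the following theorem.

**Theorem 4.1 (Improved Performance Guarantee).** *For every $\epsilon>0$, there are a constant $c_0$ and a deterministic polynomial-time algorithm with the following property. On every $p$-bounded instance that satisfies the assumptions of Section 2 and has $c_{\min}\ge c_0$, the algorithm returns a policy $\mu$ with*
$$\mathsf{rev}(\mu)\ \ge\ \Big(1-\frac{\kappa(p)+\epsilon}{\sqrt{2\pi c_{\min}}}\Big)\,\mathsf{opt}^{\mathsf{det}}.$$

The proof has three parts. First, we approximate the expected sales of a product by a concave piecewise-linear function of the mean and variance of its demand. Second, we maximize the resulting objective with a linear program. Third, we round the solution while changing each mean and each variance estimate by at most a constant.

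**A Concave Approximation of the Expected Sales:**

Let $\Phi$ be the standard normal distribution function. Define $\psi(h)=\Phi'(\Phi^{-1}(h))$ for $h\in(0,1)$, and $\psi(0)=\psi(1)=0$. The function $\psi$ is continuous and takes values in $[0,\gamma]$.

For any $z$, we have $\min\{C,d+\sigma Z\}\le(d+\sigma Z)\mathbf 1(Z\le z)+C\,\mathbf 1(Z>z)$, with equality when $z=(C-d)/\sigma$. Taking expectations with $h=\Phi(z)$ gives
$$\mathbb E\min\{C,d+\sigma Z\}=\min_{h\in[0,1]}\big\{hd+(1-h)C-\psi(h)\,\sigma\big\}. \tag{2}$$
This identity also holds when $\sigma=0$.

Fix $\delta=1/K$ for an integer $K\ge 2$, and let $\mathcal H=\{0,\delta,2\delta,\dots,1\}$. Set
$$\omega=\max\{|\psi(h)-\psi(h')|:|h-h'|\le\delta\},\qquad \eta=2\delta+\omega,$$
so that $\eta\to0$ as $\delta\to0$. For a product with inventory $C$, define
$$\bar\sigma_C(d,v)=\frac{v+sd}{(1+s)\sqrt C},\qquad G_C(d,v)=\min_{h\in\mathcal H}\big\{hd+(1-h)C-\psi(h)\,\bar\sigma_C(d,v)\big\}.$$
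The function $G_C$ is concave and nonincreasing in $v$. Taking $h\in\{0,1\}$ shows that $G_C(d,v)\le\min\{C,d\}$.

**Lemma 4.2 (Accuracy of the Approximation).** *Let $C$ be large enough in terms of $\delta$. Let $X$ be a sum of independent Bernoulli random variables with parameters at most $p$, with mean $d$ and variance $\sigma^2$. Set $F=\mathbb E\min\{C,X\}$.*

*(a) If $\sigma^2\le v\le\min\{d,\ \sigma^2+\delta d\}$, then $G_C(d,v)\ge(1-\eta/\sqrt C)\,F$.*

*(b) If $v\ge\sigma^2$, then $F\ge\big(1-(\gamma\kappa+\eta)/\sqrt C\big)\,G_C(d,v)$.*

*Proof.* We consider two cases.

*Case 1: $|d-C|>C^{3/4}$.* For $v\le d$, we have
$$\bar\sigma_C(d,v)\le d/\sqrt C\le(C^{-1/4}+C^{-1/2})\,|d-C|\le\delta\,|d-C|.$$
For $h\in[\delta,1-\delta]$, the quantity $hd+(1-h)C$ exceeds $\min\{C,d\}$ by at least $\delta|d-C|$. Hence $G_C(d,v)=\min\{C,d\}\ge F$, which gives (a).

The inequality $(y-b)^+\le y^2/(4b)$ for $b>0$ gives $F\ge\min\{C,d\}-\sigma^2/(4|d-C|)$. Since $\sigma^2\le d$, we get $F\ge(1-C^{-3/4})\min\{C,d\}$. This gives (b) for large $C$.

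*Case 2: $|d-C|\le C^{3/4}$.* In this case the constants in $O(\cdot)$ are absolute. The Bernoulli parameters are at most $p$, so $x=\sigma/\sqrt d$ lies in $[s,1]$. Therefore
$$\sigma-\frac{\sigma^2+sd}{(1+s)\sqrt d}=\sqrt d\ \frac{(1-x)(x-s)}{1+s}\in[0,\ \kappa\sqrt d\,].$$
Using $\sqrt d=\sqrt C+O(C^{1/4})$, we obtain
$$-O(C^{1/4})\le\sigma-\bar\sigma_C(d,\sigma^2)\le\kappa\sqrt C+O(C^{1/4}). \tag{3}$$

Under the assumption in (a), the left inequality in (3) gives $\bar\sigma_C(d,v)\le\sigma+\delta\sqrt C+O(C^{1/4})$. By (2) and Lemma 2.1,
$$G_C(d,v)\ge F-\delta\sqrt C-O(C^{1/4}).$$

For (b), take a minimizer in (2) and round it to an adjacent point of $\mathcal H$, in the direction that does not increase $hd+(1-h)C$. This raises the objective in (2) by at most $\omega\sigma$. By the right inequality in (3), the bound $\psi\le\gamma$ and Lemma 2.1,
$$G_C(d,v)\le G_C(d,\sigma^2)\le F+(\gamma\kappa+\omega)\sqrt C+O(C^{1/4}).$$

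Finally, $\min\{C,d\}-\sigma\le F\le C$, so $F=C-O(C^{3/4})$. Since $\eta=2\delta+\omega$, both claims follow for large $C$. ∎

We need three more properties of $G_C$, which hold for $C$ large enough in terms of $\delta$.

- **(P1)** If $0\le d,v\le C/2+6$, then $G_C(d,v)=d$. Indeed, for $h\le1-\delta$ we have $(1-h)(C-d)\ge\delta(C/2-6)\ge\sqrt C\ge\bar\sigma_C(d,v)$.
- **(P2)** If $d\ge C/2$ and $0\le v\le d$, then $G_C(d,v)\ge C/3$. Indeed, the term for $h=0$ is $C$, and each other term is at least $(h-C^{-1/2})\,d+(1-h)C\ge(C-\sqrt C)/2$.
- **(P3)** We have $|G_C(d,v)-G_C(d',v')|\le|d-d'|+|v-v'|$, because all coefficients of $d$ and $v$ lie in $[-1,1]$.

For computation, we replace the coefficients of $d$ and $v$ in $\psi(h)\,\bar\sigma_C(d,v)$ by nonnegative rationals that are no larger and are within $1/C$ of them. This change preserves Case 1 and (P1)–(P3), and it alters $G_C$ by only $O(1)$ at the points used in Case 2. We can therefore treat the coefficients as rational.

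**A Linear Program in Means and Variances:**

The variance $q(1-q)$ is nonlinear in $q$, so we cannot search over it directly by solving static assortment problems. We use tangent lines instead. Let
$$\mathcal W=\Big\{w\in\{0,\delta,\dots,1\}^n:\ \sum_i w_i\le1\Big\},$$
which has at most $(n+1)^K$ elements. For a menu $A$ and $w\in\mathcal W$, writing $q=q_{it}(A)$, define the variance estimate
$$\hat v_{it}(A,w)=q(1-q)+(q-w_i)^2=(1-2w_i)\,q+w_i^2.$$
This estimate is affine in $q$ and is at least the true variance. Moreover,
$$\sum_i\big(q_{it}(A)+\hat v_{it}(A,w)\big)\le3. \tag{4}$$

Consider the problem
$$\begin{aligned}\mathsf{LP}=\max\quad&\sum_i r_i\,G_{c_i}(d_i,v_i)\\ \text{s.t.}\quad&d_i=\sum_{t,A,w}x_t(A,w)\,q_{it}(A),\quad v_i=\sum_{t,A,w}x_t(A,w)\,\hat v_{it}(A,w),\quad v_i\le d_i\quad&&\forall i,\\ &\sum_{A,w}x_t(A,w)=1,\quad x_t\ge0&&\forall t.\end{aligned} \tag{5}$$
It is a linear program, since each $G_{c_i}$ is a minimum of $K+1$ affine functions.

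**Lemma 4.3 (Value and Tractability).** *For $c_{\min}$ large enough in terms of $\delta$, we have $\mathsf{LP}\ge(1-\eta/\sqrt{c_{\min}})\,\mathsf{opt}^{\mathsf{det}}$. For fixed $\delta$, we can find an optimal solution of (5) with polynomial support in polynomial time.*

*Proof.* Take an optimal policy. At each period $t$, put all the weight on its menu $A_t$ and on the vector $w$ obtained by rounding each $q=q_{it}(A_t)$ down to a multiple of $\delta$. Then $w\in\mathcal W$ and $(q-w_i)^2\le\min\{q^2,\delta q\}$. Adding over the periods gives $\sigma_i^2\le v_i\le\min\{d_i,\sigma_i^2+\delta d_i\}$. This solution is feasible, and Lemma 4.2(a) gives the first claim.

The dual of (5) has polynomially many variables. To separate its constraints, we need to maximize a linear function of $(q_{it}(A),\hat v_{it}(A,w))_{i\in\mathcal N}$ over $(A,w)$, for each $t$. For fixed $w$, this function is affine in $(q_{it}(A))_{i\in\mathcal N}$, so the maximization splits into one static assortment problem for each type. We enumerate $w\in\mathcal W$. The second claim follows from the equivalence of separation and optimization (Grötschel et al. 1988). ∎

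**Rounding the Linear Program:**

Sampling the periods independently could move the means by order $\sqrt{c_i}$, which is the order of the loss we want to reduce. Because of (4), the method of Beck and Fiala (1981) moves them by only a constant. We include the argument for completeness.

**Lemma 4.4 (Rounding).** *For each period $t$, suppose that we are given a list of nonnegative vectors whose entries add up to at most $3$, a weight for each vector, and a probability distribution $x_t$ on the list. In polynomial time, we can pick one vector from each list so that the total weight is at least its expectation under $x$, and each coordinate of the sum of the vectors is within $6$ of its expectation.*

*Proof.* We update $x$ repeatedly. Let $\mathcal F$ be the set of its fractional entries, and suppose that $\mathcal F$ is nonempty. Call a coordinate *active* if its sum over the vectors indexed by $\mathcal F$ exceeds $6$. Fewer than $|\mathcal F|/2$ coordinates are active. A period with a fractional entry has at least two of them, so at most $|\mathcal F|/2$ periods have one.

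Fix the entries outside $\mathcal F$. Consider the points of $[0,1]^{\mathcal F}$ for which each $x_t$ still adds up to one and each active coordinate keeps its original expectation. This polytope contains the current point. It is defined by fewer than $|\mathcal F|$ equations, so each of its vertices has an integer entry. Move to a vertex of maximum expected weight, and repeat until $\mathcal F$ is empty.

The expected weight never decreases. A coordinate keeps its expectation while it is active. Once it is inactive, it stays inactive and changes by at most $6$ in total. ∎

*Proof of Theorem 4.1.* Choose $\delta$ with $4\eta\le\gamma\epsilon$, and write $c=c_{\min}$. Let $(x,d,v)$ be an optimal solution of (5). Call product $i$ *low* if $d_i<c_i/2$. Apply Lemma 4.4 to the vectors $(q_{it}(A),\hat v_{it}(A,w))_{i\in\mathcal N}$ in the support of $x$, with weights $\sum_{i\text{ low}}r_i\,q_{it}(A)$. Let $\mu$ be the resulting sequence of menus, and let $(d',v')$ be the sum of the chosen vectors.

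For a low product, (P1) gives $G_{c_i}(d_i,v_i)=d_i$ and $G_{c_i}(d_i',v_i')=d_i'$. By our choice of weights, the total contribution of the low products to the objective does not decrease. For every other product, (P3) and (P2) give
$$G_{c_i}(d_i',v_i')\ge G_{c_i}(d_i,v_i)-12\ge(1-36/c)\,G_{c_i}(d_i,v_i).$$
Thus $\sum_ir_i\,G_{c_i}(d_i',v_i')\ge(1-36/c)\,\mathsf{LP}$.

Under $\mu$, the demand for product $i$ has mean $d_i'$ and variance at most $v_i'$. Lemmas 4.2(b) and 4.3 give
$$\mathsf{rev}(\mu)\ge\Big(1-\frac{\gamma\kappa+\eta}{\sqrt c}\Big)\Big(1-\frac{36}{c}\Big)\Big(1-\frac{\eta}{\sqrt c}\Big)\mathsf{opt}^{\mathsf{det}}\ge\Big(1-\frac{\gamma(\kappa+\epsilon)}{\sqrt c}\Big)\mathsf{opt}^{\mathsf{det}}$$
for large enough $c$. ∎

## 5. A Matching Lower Bound

We now show that the constant $\kappa(p)$ cannot be improved.

**Theorem 5.1 (Matching Lower Bound).** *For every $\epsilon\in(0,\kappa(p))$, there is a constant $c_0$ such that the following holds for every fixed integer $c\ge c_0$. On $p$-bounded multinomial logit instances with $c_{\min}=c$, it is NP-hard to find a policy $\mu$ with*
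$$\mathsf{rev}(\mu)\ \ge\ \Big(1-\frac{\kappa(p)-\epsilon}{\sqrt{2\pi c}}\Big)\,\mathsf{opt}^{\mathsf{det}}.$$

Since $c$ is fixed in the theorem, we obtain the following corollary.

**Corollary 5.2 (No Approximation Scheme).** *Unless P = NP, there is no polynomial-time approximation scheme for the best inventory-agnostic policy under the multinomial logit model.*

The proof of the theorem proceeds as follows. We first construct linear systems for which it is hard to tell whether there is a binary solution, or whether every approximate solution is nearly constant. We then represent each variable by many products, whose demands have variance about $c(1-pz)$ when the variable has value $z$. Violating the equations costs order $c$ per variable, whereas the variances cost order $\sqrt c$. A good policy must therefore nearly satisfy the equations. Its loss is then governed by the average of $\sqrt{1-pz}$, which is smaller for a binary solution than for a constant one with the same mean.

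**Binary Solutions Versus Nearly Constant Solutions:**

We use the hardness of Label Cover (Arora et al. 1998, Raz 1998; see Feige 1998 for the regular form). Write $[R]=\{1,\dots,R\}$. An instance is a bipartite graph with a map $f_{uy}:[R]\to[R]$ on each edge from a left vertex $u$ to a right vertex $y$. A labeling of the vertices by $[R]$ satisfies the edge if $f_{uy}$ maps the label of $u$ to the label of $y$.

For every $\tau>0$, there are constants $R$ and $\Delta$ such that it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\tau$. This holds when all degrees lie between $1$ and $\Delta$ and all left degrees are equal.

A *$D$-system* has $\nu$ variables $z_e\in[0,1]$ and a list of equations of the form $\sum_{e\in I}z_e=1$. Each equation has between $1$ and $D$ variables, and each variable appears in fewer than $D$ equations. The *violation* of $z$ is $\sum_I|1-\sum_{e\in I}z_e|$.

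**Lemma 5.3 (A Gap for Linear Systems).** *For every rational $\beta\in(0,1)$ and every $\alpha>0$, there are constants $D$ and $\theta>0$ such that it is NP-hard to distinguish the following two cases for a $D$-system.*

*Yes: Some binary solution has at least $(\beta-\alpha)\nu$ ones.*

*No: Every $z\in[0,1]^\nu$ with violation at most $\theta\nu$ satisfies $\sum_e|z_e-\beta|\le\alpha\nu$.*

*Proof.* Choose $\zeta\in(0,\frac13]$ with $7\zeta+\sqrt\zeta\le\alpha$. Take a Label Cover instance for $\tau=\zeta^2$, with left vertex set $\mathcal U$. Choose an integer $Q$ such that $\beta Q$ is an integer and $(1+\Delta)R\le\zeta Q^R$.

We use *label variables* $z_{uk}$ and $z_{yk}$ for all vertices and all $k\in[R]$. We also use *test variables* $z_{u\xi}$ for all $u\in\mathcal U$ and $\xi\in[Q]^R$. The label variables form at most a fraction $\zeta$ of all variables, and $\nu\le2Q^R|\mathcal U|$. The equations are
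$$\sum_kz_{uk}=1,\qquad\sum_kz_{yk}=1,\qquad z_{yl}+\sum_{k:\,f_{uy}(k)\ne l}z_{uk}=1,\qquad z_{u\xi}+\sum_{k:\,\xi_k>\beta Q}z_{uk}=1,$$
for all vertices, edges $(u,y)$, labels $l$ and vectors $\xi$. They form a $D$-system for a constant $D$.

Suppose that a labeling satisfies all edges. Let the label variables be its indicators, and set $z_{u\xi}=\mathbf 1(\xi_k\le\beta Q)$, where $k$ is the label of $u$. All equations hold, and a fraction $\beta$ of the test variables equal one. This gives the Yes case.

Suppose instead that every labeling satisfies at most a fraction $\zeta^2$ of the edges. Set $\theta=\zeta^2/(2\Delta Q^R)$, and let $z$ have violation at most $\theta\nu$. Call $u\in\mathcal U$ *good* if the following equations all hold within $\zeta$: those of the first, third and fourth kinds indexed by $u$, and those of the second kind for the neighbors of $u$. At most $\theta\nu/\zeta\le\zeta|\mathcal U|/\Delta$ equations fail by more than $\zeta$, and each affects at most $\Delta$ left vertices. Hence at most $\zeta|\mathcal U|$ left vertices are not good.

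Call a good vertex $u$ *heavy* if $z_{uk}\ge3\zeta$ for some $k$, and give it such a label $k$. For each neighbor $y$, the first and third equations give $z_{y,f_{uy}(k)}\ge z_{uk}-2\zeta\ge\zeta$. By the second equation, $y$ has at most $2/\zeta$ labels $l$ with $z_{yl}\ge\zeta$. Label $y$ uniformly at random among them, and label all remaining vertices arbitrarily. Each edge at a heavy vertex is satisfied with probability at least $\zeta/2$. The left degrees are equal, so at most $2\zeta|\mathcal U|$ vertices are heavy.

Now let $u$ be good but not heavy. For a uniformly random $\xi$, define $Y=\sum_kz_{uk}\mathbf 1(\xi_k\le\beta Q)$. The first and fourth equations give $|z_{u\xi}-Y|\le2\zeta$ and $|\mathbb EY-\beta|\le\zeta$. The indicators are independent, so
$$\operatorname{Var}(Y)\le\tfrac14\sum_kz_{uk}^2\le\tfrac34\zeta(1+\zeta)\le\zeta.$$
Thus the average of $|z_{u\xi}-\beta|$ over $\xi$ is at most $3\zeta+\sqrt\zeta$. All other variables together form at most a fraction $4\zeta$ of the total. Therefore $\sum_e|z_e-\beta|\le(7\zeta+\sqrt\zeta)\nu\le\alpha\nu$. ∎

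**Constructing the Instance:**

Given a $D$-system and integers $L\ge2$ and $c$, set
$$a=1-\frac1{L^2},\qquad M=DL^3,\qquad N_\ell=c\,a^{1-\ell}\quad(\ell=1,\dots,L+1).$$
Note that $aN_{\ell+1}=N_\ell$, and that $a^L\to1$ as $L\to\infty$. From now on, the constants in $O(\cdot)$ may depend on $p$, $D$ and $L$, but not on $c$ or on the system.

*Products.* Each product $i$ has a *value* $\rho_i$, from which we derive its revenue.

| Product | Value $\rho_i$ | Revenue | Inventory |
|---|---|---|---|
| Tower product $(e,\ell,k)$, for each variable $e$, $\ell\in[L]$, $k\in[M]$ | $a^\ell$ | $2\rho_i$ | $\lceil N_\ell\rceil$ |
| Equation product $I$, for each equation | $1$ | $2\rho_i$ | $\lceil \frac{Mca}{D}(\lvert I\rvert-a)\rceil$ |
| Top product | $1$ | $\rho_i$ | $T$ |
| Bottom product | $a^{L+1}$ | $\rho_i$ | $T$ |

We call the tower and equation products *scarce*. The demand for the other two products never exceeds their inventory.

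*Customers.* There is a type $(e,\ell,k)$ for each variable $e$, $\ell\in[L+1]$ and $k\in[M]$. This type has $\lceil N_\ell/p\rceil$ periods of its own. At each of them it arrives with probability $p$, and otherwise the dummy type arrives. These periods make up the whole horizon. The type has positive preference weights only on a *favorite* product and on a set $B$, its *base*.

- The favorite is the tower product $(e,\ell,k)$ if $\ell\le L$, and the bottom product if $\ell=L+1$. Its weight is $L^2(L^2-1)$.
- The base has total weight $L^2-1$. If $\ell\ge2$, then this weight is shared equally by the $M$ products $(e,\ell-1,\cdot)$. If $\ell=1$, then each equation product containing $e$ receives a share $1/D$, and the top product receives the rest.

Thus the favorite has value $a^\ell$ and every base product has value $a^{\ell-1}$.

The instance is $p$-bounded and has polynomial size for fixed $c$. We have $c_{\min}=c$, because $N_1=c$, $T\ge c$, and each equation product has inventory at least $Mca(1-a)/D=Lac\ge c$.

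**Expressing the Revenue Through a Cost:**

Consider a type $(e,\ell,k)$, and let $W(S)$ be its total preference weight on $S$. Define the *regret* of $S$ as $a^\ell$ minus the expected value of the product chosen from $S$, where no purchase has value zero. Since $(a^{\ell-1}-a^\ell)\,W(B)=a^\ell$, the regret equals
$$\frac{(a^{\ell-1}-a^\ell)\,W(B\setminus S)}{1+W(S)}.$$
It is zero if $B\subseteq S$. Otherwise it is at least a positive constant that depends only on $D$ and $L$.

Let $\ell(t)$ be the index $\ell$ of the type at period $t$. Using $2\min\{c_i,X_i\}=c_i+X_i-|X_i-c_i|$ for the scarce products, we get
$$\mathsf{rev}(\mu)=U-\mathsf{cost}(\mu),\qquad \mathsf{cost}(\mu)=p\sum_t\text{regret}_t+\sum_{i\text{ scarce}}\rho_i\,\mathbb E|X_i-c_i|, \tag{6}$$
where $U=\sum_{i\text{ scarce}}\rho_ic_i+p\sum_ta^{\ell(t)}$ does not depend on the policy.

We have $a^\ell N_\ell=ac$. Up to $O(\nu)$, the tower products contribute $\nu LMac$ to $U$, the periods contribute $\nu(L+1)Mac$, and the equation products contribute at most $\nu Mac$. Since $a<1$, for large $c$ we have
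$$\nu LMac\le U\le2\nu(L+1)Mc. \tag{7}$$
Lemma 2.1 and the inequalities $\sigma\,\mathbb E|Z|\le\mathbb E|b+\sigma Z|\le\sigma\,\mathbb E|Z|+|b|$ give
$$2\gamma\sigma_i-1\ \le\ \mathbb E|X_i-c_i|\ \le\ 2\gamma\sigma_i+|d_i-c_i|+1. \tag{8}$$

Call a policy *regular* if it always offers the whole base. For a regular policy, let $z_{e\ell k}$ be the fraction of the periods of type $(e,\ell,k)$ at which the favorite is also offered. Let $z_{e\ell}$ be the average of $z_{e\ell k}$ over $k$.

Without the favorite, a customer buys from the base with probability $a$. With the favorite, she buys the favorite with probability $a$ and buys from the base with probability $a(1-a)$. Hence a tower product $i=(e,\ell,k)$ and an equation product $I$ have mean demands
$$d_i=aN_\ell\, z_{e\ell k}+aN_{\ell+1}(1-az_{e,\ell+1})+O(1),\qquad d_I=\frac{Mca}{D}\sum_{e\in I}(1-az_{e1})+O(1).$$
Subtracting the inventories gives
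$$d_i-c_i=aN_\ell\,(z_{e\ell k}-z_{e,\ell+1})+O(1),\qquad d_I-c_I=\frac{Mca^2}{D}\Big(1-\sum_{e\in I}z_{e1}\Big)+O(1). \tag{9}$$
The demand probability of tower product $i$ is $pa$ when it is offered as the favorite, and at most $1/M$ at all other periods. The other periods contribute at most $N_\ell+O(1)$ to its mean. Since $\sigma_i^2=d_i-\sum_tq_{it}^2$, we get
$$d_i-pa^2N_\ell\, z_{e\ell k}-\frac{N_\ell}{M}-O(1)\ \le\ \sigma_i^2\ \le\ d_i-pa^2N_\ell\, z_{e\ell k}+O(1). \tag{10}$$

We measure costs in units of $\Gamma=2\gamma\,\nu LM\sqrt c$. In the next two lemmas, the system comes from Lemma 5.3. The integer $L$ is large enough in terms of $p$, $\alpha$, $\beta$ and $D$, and $c$ is large enough in terms of these constants, $L$ and $\theta$.

**Lemma 5.4 (Cost in the Yes Case).** *In the Yes case, some policy has cost at most $\Gamma\,(1-\beta(1-s)+2\alpha)$.*

*Proof.* Let $z$ be the binary solution, and use the regular policy with $z_{e\ell k}=z_e$ for all $\ell$ and $k$. It has no regret. By (9), every scarce product has $|d_i-c_i|=O(1)$.

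By (10), a tower product of variable $e$ has $\sigma_i\le a^{-L/2}\sqrt{c\,(1-pa^2z_e)}+O(1)$. There are at most $D\nu$ equation products, each with $\sigma_I^2\le d_I\le Mc+O(1)$. Using (8) and $\rho_i\le1$, we get
$$\frac{\mathsf{cost}}{\Gamma}\le a^{-L/2}\Big(1-(\beta-\alpha)\big(1-\sqrt{1-pa^2}\big)\Big)+\frac{D}{L\sqrt M}+O\Big(\frac1{\sqrt c}\Big).$$
As $L\to\infty$, the sum of the first two terms tends to $1-(\beta-\alpha)(1-s)\le1-\beta(1-s)+\alpha$. Taking $L$ large and then $c$ large gives the result. ∎

**Lemma 5.5 (Cost in the No Case).** *In the No case, every policy has cost at least $\Gamma\,(\sqrt{1-p\beta}-2\sqrt\alpha)$.*

*Proof.* We may assume that $\mathsf{cost}(\mu)\le\Gamma=O(\nu\sqrt c)$. Then $\mu$ omits part of the base at only $O(\nu\sqrt c)$ periods. Add the missing products at these periods to obtain a regular policy, with fractions $z_{e\ell k}$, means $d_i'$ and variances $\sigma_i'^2$.

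Changing one period changes the vector of demand probabilities by at most $2$ in the $\ell_1$ norm, and $q(1-q)$ is $1$-Lipschitz on $[0,1]$. Also, Jensen's inequality gives $\sum_{i\text{ scarce}}|d_i-c_i|\le a^{-L}\,\mathsf{cost}(\mu)$. Therefore
$$\sum_{i\text{ scarce}}\big(|d_i'-c_i|+|\sigma_i'^2-\sigma_i^2|\big)=O(\nu\sqrt c). \tag{11}$$

By (11) and the second identity in (9), the vector $(z_{e1})_e$ has violation $O(\nu/\sqrt c)$. This is at most $\theta\nu$ for large $c$, so $\sum_e|z_{e1}-\beta|\le\alpha\nu$.

By (11) and the first identity in (9), the sum of $|z_{e\ell k}-z_{e,\ell+1}|$ over all tower products is $O(\nu/\sqrt c)$. Averaging over $k$ gives the same bound for the sum of $|z_{e\ell}-z_{e,\ell+1}|$. Telescoping over $\ell$ then gives it for the sum of $|z_{e\ell k}-z_{e1}|$. Hence the average of $|z_{e\ell k}-\beta|$ over the tower products is at most $\alpha+O(1/\sqrt c)$.

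For a tower product $i=(e,\ell,k)$, we apply the left inequality in (10) to the regular policy. It gives $\sigma_i^2/N_\ell\ge1-p\beta-E_i$, where $E_i\ge0$ is of the form
$$E_i=|z_{e\ell k}-\beta|+\frac1M+\frac{|d_i'-c_i|+|\sigma_i'^2-\sigma_i^2|+O(1)}{c}.$$
Consequently $\sigma_i/\sqrt{N_\ell}\ge\sqrt{1-p\beta}-\sqrt{E_i}$.

By (11), the average of $E_i$ is at most $\alpha+1/M+O(1/\sqrt c)\le3\alpha$. By concavity, the average of $\sqrt{E_i}$ is at most $\sqrt{3\alpha}$. Using (8) and $\rho_i\sqrt{N_\ell}\ge a^L\sqrt c$, we conclude that
$$\frac{\mathsf{cost}(\mu)}{\Gamma}\ge a^L\big(\sqrt{1-p\beta}-\sqrt{3\alpha}\big)-O\Big(\frac1{\sqrt c}\Big).$$
Taking $L$ large and then $c$ large gives the result. ∎

*Proof of Theorem 5.1.* Let $g(\beta)=\sqrt{1-p\beta}-(1-\beta(1-s))$. At $\beta^*=\frac{3+s}{4(1+s)}\in(0,1)$, we have $\sqrt{1-p\beta^*}=\frac{1+s}2$, so
$$g(\beta^*)=\frac{1+s}{2}-\frac{1+6s+s^2}{4(1+s)}=\kappa.$$
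Choose a rational $\beta$ near $\beta^*$ and a small $\alpha>0$ such that $g(\beta)-2\alpha-2\sqrt\alpha\ge\kappa-\epsilon/2$. Obtain $D$ and $\theta$ from Lemma 5.3. Next choose $L$ large enough for Lemmas 5.4 and 5.5, and such that $\frac{L}{L+1}(\kappa-\epsilon/2)>\kappa-\epsilon$. Finally, let $c$ be any sufficiently large integer.

By (6) and the two lemmas, we have $\mathsf{opt}^{\mathsf{det}}\ge V_{\rm yes}$ in the Yes case and $\mathsf{opt}^{\mathsf{det}}\le V_{\rm no}$ in the No case, where
$$V_{\rm yes}=U-\Gamma\,(1-\beta(1-s)+2\alpha),\qquad V_{\rm no}=U-\Gamma\,(\sqrt{1-p\beta}-2\sqrt\alpha).$$
By (7), for large $c$ we have $0<V_{\rm yes}\le U$ and $\Gamma/U\ge\frac{L}{L+1}\cdot\frac{\gamma}{\sqrt c}$. Hence
$$\frac{V_{\rm no}}{V_{\rm yes}}\le1-\frac{(\kappa-\epsilon/2)\,\Gamma}{U}<1-\frac{\kappa-\epsilon}{\sqrt{2\pi c}}.$$
A policy with the guarantee in the theorem therefore earns more than $V_{\rm no}$ exactly in the Yes case. Its revenue can be evaluated in polynomial time, so finding such a policy would distinguish the two cases of Lemma 5.3. ∎
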